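\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Ny}{Nystr\"om}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\la}{\lambda}
\newcommand{\es}{\varepsilon_{\mathrm s}}
\newcommand{\ea}{\varepsilon_{\mathrm a}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\title{Less is Enough: \Ny{} Regularization without a Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that \Ny{} subsampling can replace the penalty in kernel regression. The known optimal learning bounds for general kernels keep the regularization that would be used without subsampling. We show that, after a determinantal thinning of the usual uniform or leverage score subsample, the minimax rate is attained with high probability for every penalty between zero and the classical value. In particular, ordinary least squares on the retained centers is optimal, with no truncation, no early stopping and no logarithmic loss in the sample size. The assumptions are those of Rudi, Camoriano and Rosasco. Lower bounds show that the thinning cannot be omitted: without it, unpenalized least squares can have constant excess risk at every subsampling level.
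\end{abstract}

\section{Introduction}

\Ny{} methods make kernel regression affordable by restricting the solution to the span of $m$ kernel functions centered at training points \cite{SS00,WS01}. Rudi, Camoriano and Rosasco \cite{RCR15} proved that this restriction preserves the minimax rate of Kernel Regularized Least Squares (KRLS), and proposed to regard $m$ as a regularization parameter. In their theorem, however, the Tikhonov parameter $\la$ takes the value $\la_*$ that is optimal without subsampling, and $m$ only has to be large enough. No term of their error bound improves when $m$ decreases, and the bound is void at $\la=0$. Our aim is to decide whether subsampling can regularize by itself.

The theorem of \cite{RCR15} has been extended in several directions. Fast leverage score computations \cite{MM17} and preconditioning \cite{RCR17} reduce the running time. Stochastic gradient methods are covered in \cite{LR17}. Spectral filters, other norms and wider ranges of regularity are covered in \cite{LC18} and, most recently, in \cite{WW26}. In all these results the variance is controlled by a penalty, a filter or a stopping time. Less is known about plain least squares. Principal component regression is optimal \cite{BPR07}, but its features involve all the training points. Least squares on a general linear space is usually analyzed after truncating the predictions, at the price of a logarithm \cite[Ch.~11]{GKKW02}. For selected kernel features, almost optimal rates are obtained in \cite{LFC22} under conditions on the kernel and on the centers.

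Closest to our approach is the work on implicit regularization by determinantal sampling. The expected inverse of a sampled submatrix is a ridge resolvent \cite{MDK20,FSS20}, and so the average of the interpolants on the sampled subsets is the KRLS solution \cite{SFS20}. Fixed design risk bounds are given in \cite{FSS20} for a positive penalty, and in \cite{BBC20} for least squares on sampled columns. These statements concern averages of estimators, or errors at the training points. They do not control a single unpenalized fit at new points, where it can be arbitrarily large even if it is accurate on the sample.

Our main result provides this control for every bounded kernel. We draw a subsample of the size prescribed in \cite{RCR15}, and thin it using the determinants of the linear system that defines the estimator. On the remaining centers the minimax rate holds for any given $\la\in[0,\la_*]$, including $\la=0$. We are not aware of an earlier optimal bound for the unpenalized \Ny{} estimator under these assumptions. We also show that the two schemes of \cite{RCR15}, used without thinning, do not have this property.

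Section~\ref{sec:setting} describes the problem and the sampling scheme, Section~\ref{sec:theory} contains the results, and Section~\ref{sec:comp} discusses the cost. Complete proofs are in the appendix.

\section{Supervised learning with thinned \Ny{} approaches}\label{sec:setting}

We observe independent pairs $(x_i,y_i)_{i=1}^n$ with distribution $\rho$ on $X\times\R$, and write $\rho_X$ for the law of the inputs. Let $\hh$ be a separable reproducing kernel Hilbert space with kernel $K$, and put $K_x=K(x,\cdot)$. A function is judged by its expected risk $\EE(f)=\int(f(x)-y)^2d\rho(x,y)$. Given centers $\tilde x_1,\dots,\tilde x_m$ among the inputs and $\la\ge0$, the \Ny{} estimator is
\begin{equation}\label{eq:ny}
\hat f_{\la,m}=\sum_{j=1}^m\tilde\alpha_jK_{\tilde x_j},\qquad
\tilde\alpha=(K_{nm}^\top K_{nm}+\la nK_{mm})^\dag K_{nm}^\top y,
\end{equation}
where $(K_{nm})_{ij}=K(x_i,\tilde x_j)$ and $(K_{mm})_{jj'}=K(\tilde x_j,\tilde x_{j'})$. It minimizes $\frac1n\sum_i(f(x_i)-y_i)^2+\la\nor f_\hh^2$ over the span of the $K_{\tilde x_j}$. For $\la=0$ it is ordinary least squares on $m$ features. The first two of the following ways to choose the centers are those of \cite{RCR15}.

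\medskip\noindent\textbf{Plain \Ny{}.} The centers form a uniformly random subset of size $m$ of the training set.

\medskip\noindent\textbf{Approximate leverage scores (ALS) \Ny{}.} Let $K_n$ be the kernel matrix. The leverage scores at level $t>0$ are $l_i(t)=(K_n(K_n+tnI)^{-1})_{ii}$. Numbers $\hat l_i$, computed without the labels, are \emph{$T$-approximate scores} if
\begin{equation}\label{eq:als}
T^{-1}l_i(t)\le\hat l_i\le T\,l_i(t),\qquad i=1,\dots,n.
\end{equation}
The centers are $m$ independent draws with probabilities $p_i=\hat l_i/\sum_j\hat l_j$ (uniform if all scores vanish).

\medskip\noindent\textbf{Thinned \Ny{}.} The parameters are a level $t>0$, a penalty $\la\in[0,t]$, an integer $k$ and a confidence parameter $\tau$. Let $\kappa^2$ be an upper bound for $K(x,x)$.
\begin{enumerate}
\item \emph{Pool.} Draw indices $i_1,\dots,i_k$ independently, with $p_i=1/n$ (\emph{uniform pool}) or with the ALS probabilities at level $t$ (\emph{ALS pool}). With $K_{nk}$ and $K_{kk}$ formed on these points, set
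\[
L_0=\tfrac1n\,W(K_{nk}^\top K_{nk}+\la nK_{kk})W,\qquad W=\operatorname{diag}\big((nkp_{i_j})^{-1/2}\big)_{j=1}^k .
\]
Take $L=L_0$, or any symmetric matrix with $L_0/2\preceq L\preceq L_0$.
\item \emph{Thinning.} Draw $J=\lceil8\tau\rceil$ independent subsets $S_1,\dots,S_J$ of $\{1,\dots,k\}$ from the determinantal distribution
\begin{equation}\label{eq:dpp}
\PP(S)=\frac{\det(t^{-2}L_S)}{\det(I+t^{-2}L)},
\end{equation}
where $L_S$ is the principal submatrix on $S$. Let $\hat f_S$ be the estimator \eqref{eq:ny} with centers $(x_{i_j})_{j\in S}$. For the empty set the determinant is $1$ and $\hat f_S=0$.
\item \emph{Choice of one subset.} Measure distances in the norm
\[
\nor f_*^2=\frac1n\sum_{i=1}^nf(x_i)^2+\Big(\la+\frac{\kappa^2\tau}n\Big)\nor f_\hh^2 .
\]
For each $j$, find the smallest closed ball around $\hat f_{S_j}$ containing more than half of the $J$ fits. Keep a subset whose ball has the smallest radius.
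\end{enumerate}
The output is the estimator \eqref{eq:ny} on a single set of centers, whose size we call $m$. The level $t$ only affects which points are kept. Step~3 is the median device of \cite{NY83,HS16}, and serves to raise the confidence. Running a determinantal process on an independent pool is an idea from the literature on fast sampling \cite{DCV19}.

\section{Theoretical analysis}\label{sec:theory}

We work under the four assumptions of \cite{RCR15}. The first two concern the target and the noise.

\begin{ass}\label{as:1}
The risk $\EE$ has a minimizer in $\hh$. We denote by $f_\hh$ the one of least norm.
\end{ass}

\begin{ass}\label{as:2}
For some $M,\sigma>0$, we have $\E[\,|y-f_\hh(x)|^p\mid x]\le\frac12p!M^{p-2}\sigma^2$ almost surely, for all integers $p\ge2$.
\end{ass}

The residual $y-f_\hh(x)$ need not be centered given $x$, so the regression function may lie outside $\hh$. The other two assumptions involve the following quantities.

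\begin{definition}[Covariance operator and effective dimensions]
Let $C=\int K_x\otimes K_x\,d\rho_X(x)$. For $t>0$, let $\NN_x(t)=\scal{K_x}{(C+tI)^{-1}K_x}_\hh$ and
\[
\NN(t)=\E\,\NN_x(t)=\tr C(C+tI)^{-1},\qquad \NN_\infty(t)=\sup_{x}\NN_x(t).
\]
\end{definition}

\begin{ass}\label{as:3}
The kernel is measurable and $K(x,x)\le\kappa^2$ for all $x$. For some $Q>0$ and $0<\gamma\le1$, we have $\NN(t)\le Qt^{-\gamma}$ for all $t>0$.
\end{ass}

In \cite{RCR15} the boundedness of $K$ is stated in the equivalent form that $C$ is bounded and $\NN_\infty$ is finite. It gives $\NN_\infty(t)\le\kappa^2/t$, so the choice $\gamma=1$, $Q=\kappa^2$ is always available.

\begin{ass}\label{as:4}
For some $s\ge0$ and $R<\infty$, we have $f_\hh=C^sf_0$ with $\nor{f_0}_\hh\le R$.
\end{ass}

\subsection{Main results}

Let $v=\min(s,1/2)$. Theorem~1 of \cite{RCR15} bounds the excess risk by a constant times $n^{-\frac{2v+1}{2v+\gamma+1}}\log^2\frac6\delta$ for the penalty
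\[
\la_*=\nor C\,n^{-\frac1{2v+\gamma+1}} .
\]
It requires $m$ at least of order $\NN_\infty(\la_*)\log\frac{12\kappa^2}{\la_*\delta}$ for plain \Ny{}, and $T^2\NN(\la_*)\log\frac{48n}\delta$ for ALS \Ny{}. With thinning, the same bound holds on an interval of penalties containing $[0,\la_*]$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:4} hold and let $\delta\in(0,1)$. Set
\[
\tau=\log\frac{16}\delta,\qquad c_0=\nor C\vee(\kappa^2Q)^{\frac1{1+\gamma}},\qquad t=c_0\,n^{-\frac1{2v+\gamma+1}},\qquad d=\NN(t)\vee1,
\]
and suppose that $n\ge(48\kappa^2\tau/c_0)^{1+1/(2v+\gamma)}$. Fix any $\la\in[0,t]$, and run thinned \Ny{} with either
\begin{enumerate}
\item a uniform pool of size $k\ge64\,\NN_\infty(t)\log\frac{16d}\delta$, or
\item an ALS pool of size $k\ge144\,T^2d\log\frac{16d}\delta$, where \eqref{eq:als} holds with probability at least $1-\delta/4$.
\end{enumerate}
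Then, with probability at least $1-\delta$, the number of centers is $m\le112\,d+3\tau$ and
\begin{equation}\label{eq:rate}
\EE(\hat f_{\la,m})-\EE(f_\hh)\le q\,n^{-\frac{2v+1}{2v+\gamma+1}}\log^2\frac{16}\delta .
\end{equation}
Here $q=c\,\big(\sigma^2Qc_0^{-\gamma}+M^2+R^2\kappa^{4(s-v)}c_0^{2v+1}\big)$ and $c$ is a numerical constant.
\end{theorem}

Four points deserve mention. First, the rate in \eqref{eq:rate} is the minimax rate for $s\le1/2$ \cite{CDV07}. At $\la=0$ it is attained by ordinary least squares, fitted on the whole sample and not truncated. In the basic case $s=0$, $\gamma=1$, least squares on $O(\sqrt n)$ kernel functions has excess risk $O(n^{-1/2})$ for every bounded kernel.

Second, up to a numerical factor the required pool is no larger than the subsample of \cite{RCR15}. The final predictor has $O(\NN(\la_*)+\tau)$ centers for both pools, without a factor $\log n$.

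Third, the labels affect the centers only through the choice among $J$ subsets in Step~3. If one skips that step and keeps $S_1$, the centers depend on the inputs only, and the proof gives \eqref{eq:rate} with probability at least $3/4-\delta$.

Fourth, the range of regularity is that of \cite{RCR15}. We do not treat the case where Assumption~\ref{as:1} fails, and the rate does not improve beyond $s=1/2$. For those regimes, with explicit regularization, see \cite{LC18,WW26}.

Our second result shows that no finer analysis of plain or ALS \Ny{} can give Theorem~\ref{thm:main}. By a \emph{problem} we mean a triple $(X,K,\rho)$ satisfying Assumptions~\ref{as:1}--\ref{as:4}. As usual in worst case bounds, it may depend on $n$.

\begin{theorem}\label{thm:lower}
Fix $s\in[0,1/2]$, $\gamma\in(0,1]$, $T\ge1$ and $\delta\in(0,1)$, and let $t_n=n^{-1/(2s+\gamma+1)}$. Let the centers be chosen, without thinning, by plain \Ny{} or by ALS \Ny{} with scores satisfying \eqref{eq:als} at some level.
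\begin{enumerate}
\item There is $c>0$ such that, for all large $n$, some problem with $\nor C\ge c$ and with $\kappa,M,\sigma,Q,R$ independent of $n$ has the following property. For every $m$, with probability at least $1-\delta$,
\[
\EE(\hat f_{0,m})-\EE(f_\hh)\ge c .
\]
\item Assume that $\gamma<1$ in the plain case, and that the level of the scores is at most $t_n$ in the ALS case. For every $\Lambda\ge1$ there is $c>0$ such that, for all large $n$, some problem with $\kappa=M=\sigma=R=1$, $Q=3$ and $\nor C=1/4$ has the following property. For every $m$ and every $\la\in[0,ct_n]$, with probability at least $1-\delta$,
\[
\EE(\hat f_{\la,m})-\EE(f_\hh)\ge\Lambda\,n^{-\frac{2s+1}{2s+\gamma+1}} .
\]
\end{enumerate}
\end{theorem}

The two parts describe different obstructions. In the first, independent sampling picks two nearly equal centers, and the difference of their kernel functions is tiny on the sample compared with its size elsewhere. In the second, by the time the subsample covers the directions that carry signal, it covers too many that carry only noise. Under the conditions of part~2, the optimal worst case rate is therefore lost as soon as $\la=o(\la_*)$, however $m$ is chosen.

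\subsection{Proof sketch and regularization by subsampling alone}

Theorem~\ref{thm:main} follows from a bound for a general level $t$. This bound uses neither Assumption~\ref{as:4} nor the polynomial bound on $\NN$.

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $K$ be measurable with $K(x,x)\le\kappa^2$. Let $\delta\in(0,1)$, $\tau=\log\frac{16}\delta$, and let $t>0$ satisfy
\begin{equation}\label{eq:cond}
nt\ge\kappa^2\big(\NN(t)\vee48\tau\big).
\end{equation}
Put $d=\NN(t)\vee1$, fix $\la\in[0,t]$, and run thinned \Ny{} with a pool as in item 1 or 2 of Theorem~\ref{thm:main}. Then, with probability at least $1-\delta$, we have $m\le112\,d+3\tau$ and, for a numerical constant $c$,
\[
\EE(\hat f_{\la,m})-\EE(f_\hh)\le c\Big(1+\frac{\kappa^2d\,\tau}{nt}\Big)\Big(\frac{(\sigma^2\NN(t)+M^2)\,\tau}n+t^2\nor{(C+tI)^{-1/2}f_\hh}_\hh^2\Big).
\]
\end{theorem}

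The first bracket is at most $1+\tau$. The second consists of a sample error and an approximation error, and $\la$ appears in neither. To see the role of the subsampling level, let Assumptions~\ref{as:3} and~\ref{as:4} hold, take $\la=0$, fix a budget $\bar m\ge1$ and set $t=(Q/\bar m)^{1/\gamma}$. Condition \eqref{eq:cond} holds whenever $\bar m^{1+1/\gamma}\le nQ^{1/\gamma}/(48\kappa^2\tau)$. In this range we get $O(\bar m+\tau)$ centers and excess risk of order
\[
\tau^2\Big(\frac{\bar m}n+\bar m^{-\frac{2v+1}\gamma}\Big).
\]
This is the trade-off of a series estimator, and the number of centers is its only parameter.

The proof has two main ingredients. The first is a set of moment bounds for \eqref{eq:dpp} (Lemma~\ref{lm:dpp}). They show that a single fit is accurate in the norm $\nor\cdot_*$ with probability $3/4$, and Step~3 makes this probability high. They also bound the second moment of the approximation error in every direction, including those that the sample does not see.

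The second ingredient passes from $\nor\cdot_*$ to the risk. Let $C_n$ be the empirical covariance operator. The usual comparison of $C$ with $C_n+\mu I$ needs $\mu$ of order $\kappa^2\log(n)/n$, which would cost a logarithm at $s=0$. Proposition~\ref{prop:compare} takes $\mu=\kappa^2\tau/n$ and allows a remainder operator. The remainder is small in exactly the weighted trace that the moment bounds require.

\section{Computational aspects}\label{sec:comp}

Once the probabilities $p_i$ are available, thinned \Ny{} evaluates $nk$ kernel entries. Forming $L_0$ takes $O(nk^2)$ operations. A draw from \eqref{eq:dpp} can be made in $O(k^3)$ operations by conditioning on one index at a time; see \cite{KT12} for background. The fits and their distances only need $L_0$, $K_{kk}$ and $K_{nk}^\top y$. The total is $O(nk^2+\tau k^3+\tau^2k^2)$, which at a fixed confidence is the cost of \eqref{eq:ny} on the pool. A prediction then takes $m$ kernel evaluations.

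The slack allowed in $L$ makes it possible to replace $K_{nk}^\top K_{nk}$ by a randomized sketch, and to use $L_S$ as a preconditioner for each fit, as in \cite{RT08}. Up to logarithmic factors, including that of the solver accuracy, the cost becomes $nk+k^3$, the order achieved with a penalty in \cite{RCR17}. Our subsets for different values of $t$ are not nested, so the incremental updates of \cite{RCR15} do not apply directly.

\appendix

\section{Preliminary definitions}

Sections~\ref{app:dpp}--\ref{app:main} use the hypotheses of Theorem~\ref{thm:oracle}. Since $e^\tau\ge16$, we have $J\le8\tau+1\le2e^\tau$. The symbol $\lesssim$ hides numerical constants only. For a positive operator $P$ we write $\nor f_P^2=\scal f{Pf}$. The positive part of a self-adjoint operator $Y$ is $Y_+$, and $\nor\cdot_{HS}$ is the Hilbert--Schmidt norm. The optimality of $f_\hh$ gives
\[
\E\,(y-f_\hh(x))K_x=0,\qquad \EE(f)-\EE(f_\hh)=\nor{f-f_\hh}_C^2\quad(f\in\hh).
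\]

\paragraph{The training set.} Let
\[
C_n=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\quad C_t=C+tI,\quad C_{nt}=C_n+tI,\quad A=C_n+\la I,\quad\mu=\frac{\kappa^2\tau}n .
\]
Then $A\preceq C_{nt}$, $\nor f_*=\nor f_{A+\mu I}$ and $l_i(t)=\frac1n\scal{K_{x_i}}{C_{nt}^{-1}K_{x_i}}$. Put $\hat\NN=\sum_il_i(t)=\tr C_nC_{nt}^{-1}$ and
\[
\xi=\frac1n\sum_{i=1}^n(y_i-f_\hh(x_i))K_{x_i},\quad\zeta=\xi-\la f_\hh,\quad\es=\nor{C_t^{-1/2}\xi},\quad\ea=t\nor{C_t^{-1/2}f_\hh}.
\]
As $\la\le t$, we have $\nor{C_t^{-1/2}\zeta}\le\es+\ea$.

\paragraph{The pool.} Let $z_j=(nkp_{i_j})^{-1/2}K_{x_{i_j}}$, and define $Z:\hh\to\R^k$ by $(Zf)_j=\scal{z_j}f$. Then $L_0=ZAZ^*$. Let $G=Z^*Z$ and $G_t=G+tI$. Given the training set and the probabilities $p_i$, we have $\E G\preceq C_n$, with equality for a uniform pool and whenever \eqref{eq:als} holds. We compare every fit with the function $g$ defined by
\[
a=ZG_t^{-1}f_\hh\in\R^k,\qquad g=Z^*a=f_\hh-tG_t^{-1}f_\hh .
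\]

\paragraph{The subsets.} Let $\R^S\subseteq\R^k$ consist of the vectors supported on $S$. Only sets with $\det L_S>0$ can be drawn. For such a set, $L_S^{-1}$ denotes the inverse of $L_S$ padded with zeros to size $k\times k$, and
\[
r_S=a-L_S^{-1}La,\qquad B_S=Z^*L_S^{-1}Z,\qquad B=Z^*(L+t^2I)^{-1}Z .
\]
Thus $a-r_S\in\R^S$, and $b^\top Lr_S=0$ for all $b\in\R^S$. We write $\E_S$ for the expectation under \eqref{eq:dpp}, with everything else fixed.

\section{Moments under determinantal sampling}\label{app:dpp}

Parts (i)--(iii) of the next lemma are known \cite{KT12,MDK20,FSS20}. We prove them to cover singular matrices. Part (iv) is in the spirit of the second moment formulas for volume sampling in \cite{DW17}.

\begin{lemma}\label{lm:dpp}
For every positive semidefinite $L$ and every $a\in\R^k$:
\begin{enumerate}
\item[(i)] $\E_S\,e^{|S|}\le\exp\big(2\tr L(L+t^2I)^{-1}\big)$;
\item[(ii)] $\E_S\,L_S^{-1}\preceq(L+t^2I)^{-1}$;
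\item[(iii)] $\E_S\,r_S^\top Lr_S\le t^2\nor a^2$;
\item[(iv)] $\E_S\,r_Sr_S^\top\preceq t^2\nor a^2(L+t^2I)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $L$ by $L/t^2$, we may take $t=1$. We use the expansion $\sum_S\det P_S=\det(I+P)$.

(i) If $\sigma_j$ are the eigenvalues of $L$, then
\[
\E_Se^{|S|}=\frac{\det(I+eL)}{\det(I+L)}=\prod_j\Big(1+\frac{(e-1)\sigma_j}{1+\sigma_j}\Big)\le\exp\sum_j\frac{2\sigma_j}{1+\sigma_j}.
\]

(ii) Fix $u\in\R^k$ and $\omega\ge0$, and let $P=L+\omega uu^\top$. If $\det L_S>0$, then $\det P_S=(1+\omega u^\top L_S^{-1}u)\det L_S$. For the other sets $\det P_S\ge0$. Hence
\begin{equation}\label{eq:ratio}
1+\omega\,\E_Su^\top L_S^{-1}u\le\frac{\det(I+P)}{\det(I+L)}=1+\omega u^\top(I+L)^{-1}u .
\end{equation}

(iii) and (iv) Consider the positive semidefinite matrix $[I,a]^\top P\,[I,a]$ of order $k+1$. Let $\Phi_S\ge0$ be its principal minor on $S\cup\{k+1\}$. Expanding in principal minors and then taking a Schur complement,
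\begin{equation}\label{eq:border}
\sum_S\Phi_S=\det\begin{pmatrix}I+P&Pa\\a^\top P&a^\top Pa\end{pmatrix}=\det(I+P)\,a^\top P(I+P)^{-1}a\le\det(I+P)\nor a^2 .
\end{equation}
If $\det L_S>0$, another Schur complement and the $L$-orthogonality of $r_S$ to $\R^S$ give
\begin{align*}
\frac{\Phi_S}{\det P_S}=\min_{b\in\R^S}(r_S-b)^\top P(r_S-b)
&=r_S^\top Lr_S+\min_{b\in\R^S}\big\{b^\top Lb+\omega(u^\top r_S-u^\top b)^2\big\}\\
&=r_S^\top Lr_S+\frac{\omega(u^\top r_S)^2}{1+\omega u^\top L_S^{-1}u}.
\end{align*}
Therefore $\Phi_S\ge\big(r_S^\top Lr_S+\omega(u^\top r_S)^2\big)\det L_S$. By \eqref{eq:border} and the equality in \eqref{eq:ratio},
\[
\E_S\,r_S^\top Lr_S+\omega\,\E_S(u^\top r_S)^2\le\big(1+\omega u^\top(I+L)^{-1}u\big)\nor a^2 .
\]
Taking $\omega=0$ proves (iii). Dividing by $\omega$ and letting $\omega\to\infty$ proves (iv).
\end{proof}

Since $L_0\preceq2L$, the lemma implies, for every bounded positive operator $P$ on $\hh$,
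\begin{equation}\label{eq:moments}
\E_SB_S\preceq B,\qquad\E_S\nor{Z^*r_S}_A^2\le2t^2\nor a^2,\qquad\E_S\nor{Z^*r_S}_P^2\le t^2\nor a^2\tr(PB).
\end{equation}
The next bound on $B$ is affine in $G$, so it can be averaged over the pool.

\begin{lemma}\label{lm:B}
For every pool, $B\preceq2\,C_{nt}^{-1}(C_n+G)C_{nt}^{-1}$.
\end{lemma}

\begin{proof}
We have $L+t^2I\succeq\frac12(ZC_nZ^*+t^2I)$. For $w\in\hh$ and $u=C_nw+tw$, it follows that
\begin{align*}
\tfrac12\scal u{Bu}&\le\max_{b\in\R^k}\big\{2\scal u{Z^*b}-\nor{Z^*b}_{C_n}^2-t^2\nor b^2\big\}\\
&=\max_{b\in\R^k}\big\{\nor w_{C_n}^2-\nor{w-Z^*b}_{C_n}^2+\nor{Zw}^2-\nor{Zw-tb}^2\big\}\le\nor w_{C_n+G}^2 .\qedhere
\end{align*}
\end{proof}

\section{Probabilistic inequalities}

We first bound the amount by which an empirical covariance can fall short of its mean. The use of the function $e^x-1-x$ to avoid the ambient dimension is borrowed from \cite{HKZ12,Min17}.

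\begin{lemma}[Lower tail]\label{lm:tail}
Let $\phi_1,\dots,\phi_N$ be i.i.d.\ vectors in a separable Hilbert space, with $\nor{\phi_j}^2\le\beta$. Let $\Sigma=\E\,\phi_1\otimes\phi_1$ and $Y=\Sigma-\frac2N\sum_j\phi_j\otimes\phi_j$. Then, for every $u\ge0$,
\[
\E\nor{(Y-uI)_+}_{HS}^2\le\frac{4\beta\tr\Sigma}Ne^{-\frac{Nu}{2\beta}},\qquad
\PP\big(Y\not\preceq\tfrac12I\big)\le\frac{64\beta\tr\Sigma}Ne^{-\frac N{8\beta}} .
\]
\end{lemma}

\begin{proof}
Assume first that the dimension is finite. Let $\theta=N/(2\beta)$ and $X_j=-\phi_j\otimes\phi_j/\beta$, so that $\theta Y=\theta\Sigma+\sum_jX_j$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\log\E e^{X_j}\preceq\E e^{X_j}-I\preceq-\Sigma/(2\beta).
\]
Thus $\theta\Sigma+\sum_j\log\E e^{X_j}\preceq0$, and Proposition~\ref{prop:lieb} gives $\E\tr e^{\theta Y}\le\tr I$. Let $\psi(x)=e^x-1-x\ge0$. Since $\E Y=-\Sigma$, we obtain $\E\tr\psi(\theta Y)\le\theta\tr\Sigma$. For $x\ge x_0\ge0$,
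\[
\psi(x)=\int_0^x(x-z)e^z\,dz\ge\tfrac12e^{x_0}(x-x_0)^2 .
\]
Applying this to the eigenvalues of $\theta Y$, with $x_0=\theta u$, proves the first bound.

In infinite dimension, apply it to the projections of the $\phi_j$ on an increasing sequence of finite dimensional subspaces with dense union. The compressions of the compact operator $Y$ converge to $Y$ in norm, so their ordered positive eigenvalues converge, and Fatou's lemma concludes. The second bound follows from the first with $u=1/4$ and Markov's inequality.
\end{proof}

\begin{lemma}[Training set]\label{lm:data}
With probability at least $1-4e^{-\tau}$,
\[
C_t\preceq4C_{nt},\qquad\hat\NN\le9d,\qquad\es^2\le\frac{(4\sigma^2\NN(t)+M^2)\,\tau}n .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lm:tail} with $\phi_i=C_t^{-1/2}K_{x_i}$, $N=n$ and $\beta=\kappa^2/t$. By \eqref{eq:cond}, $\beta\tr\Sigma/n\le1$ and $n/\beta\ge48\tau$. So $C-2C_n\preceq\frac12C_t$ outside an event of probability $64e^{-6\tau}\le e^{-\tau}$. This gives $C_t\preceq4C_n+2tI\preceq4C_{nt}$.

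By Proposition~\ref{prop:chernoff}, $\frac1n\sum_i\NN_{x_i}(t)\le2\NN(t)+\frac1{48}$ outside an event of probability $e^{-\tau}$. Together with the first claim, this gives $\hat\NN\le4\tr C_nC_t^{-1}\le9d$.

The vectors $(y_i-f_\hh(x_i))\phi_i$ are centered. By Assumption~\ref{as:2}, the $p$-th moment of their norm is at most $\frac12p!\,\sigma^2\NN(t)(M\kappa/\sqrt t)^{p-2}$. By Proposition~\ref{prop:bernstein}, outside an event of probability $2e^{-\tau}$,
\[
\es^2\le\frac{4\sigma^2\NN(t)\tau}n+\frac{8M^2\kappa^2\tau^2}{tn^2}.
\]
The last term is at most $M^2\tau/n$ by \eqref{eq:cond}.
\end{proof}

\begin{lemma}[Pool]\label{lm:pool}
Fix a training set satisfying the conclusions of Lemma~\ref{lm:data} and, for an ALS pool, scores satisfying \eqref{eq:als}. With probability at least $1-3e^{-\tau}$ over the pool,
\begin{gather}
t\nor a\le4\ea,\qquad\nor{f_\hh-g}_A\le8\ea,\qquad\nor{f_\hh-g}_C\le16\ea,\label{eq:pool1}\\
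\tr(C_{nt}B)\le56d,\qquad\scal\zeta{B\zeta}\le32(\es+\ea)^2 .\label{eq:pool2}
\end{gather}
\end{lemma}

\begin{proof}
The vectors $\phi_j=\sqrt k\,C_{nt}^{-1/2}z_j$ are i.i.d., with $\Sigma=C_nC_{nt}^{-1}$ and $\nor{\phi_j}^2=l_{i_j}(t)/p_{i_j}$. For a uniform pool this ratio is at most $\beta:=4\NN_\infty(t)$. For an ALS pool it is at most $T^2\hat\NN\le\beta:=9T^2d$. In both cases $k\ge16\beta(\tau+\log d)$, and in particular $k\ge44\beta$.

By Lemma~\ref{lm:tail}, $C_n-2G\preceq\frac12C_{nt}$ outside an event of probability $14d\cdot e^{-2\tau}d^{-2}\le e^{-\tau}$. Then $C_t\preceq4C_{nt}\preceq16G_t$. Both $t^2\nor a^2$ and $\nor{f_\hh-g}_{G_t}^2$ are at most $t^2\scal{f_\hh}{G_t^{-1}f_\hh}\le16\ea^2$. Since $A\preceq4G_t$ and $C\preceq16G_t$, this proves \eqref{eq:pool1}.

Let $w=C_{nt}^{-1/2}\zeta$, which does not depend on the pool. Apply Proposition~\ref{prop:chernoff} twice, using $\beta\tau/k\le1$ and $\Sigma\preceq I$. Outside an event of probability $2e^{-\tau}$,
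\[
\tr(GC_{nt}^{-1})=\frac1k\sum_j\nor{\phi_j}^2\le2\hat\NN+1,\qquad
\nor{C_{nt}^{-1}\zeta}_G^2=\frac1k\sum_j\scal{\phi_j}w^2\le3\nor w^2 .
\]
Lemma~\ref{lm:B} now gives $\tr(C_{nt}B)\le2(3\hat\NN+1)\le56d$ and $\scal\zeta{B\zeta}\le8\nor w^2\le32\nor{C_t^{-1/2}\zeta}^2$.
\end{proof}

The next result relates the risk to the observable norm $\nor\cdot_*$.

\begin{proposition}[Comparison with a remainder]\label{prop:compare}
Let $\Omega$ be the event $\{C_t\preceq4C_{nt}\}$. There is a positive operator $D$ of finite rank, determined by $C$ and the inputs, such that
\[
C\preceq6C_n+16\mu I+2D,\qquad\E\big[\mathbf 1_\Omega\tr(DC_nC_{nt}^{-2})\big]\le16e^{-4\tau}.
\]
\end{proposition}

\begin{proof}
Define
\[
V=C_{nt}^{-1/2}\big(\tfrac12C-3C_n-8\mu I\big)C_{nt}^{-1/2},\qquad D=C_{nt}^{1/2}V_+C_{nt}^{1/2}.
\]
The operator $V+(8\mu/t)I$ is compact, so $V_+$ has finite rank. The first claim is the inequality $V\preceq V_+$.

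Let $Y=C_t^{-1/2}(C-2C_n)C_t^{-1/2}$, $u=8\mu/t$ and $F=(Y-uI)_+$. By \eqref{eq:cond}, $u\le1/6$. Lemma~\ref{lm:tail}, applied as in Lemma~\ref{lm:data}, gives $\E\nor F_{HS}^2\le4e^{-4\tau}$. From $Y\preceq uI+F$ we get
\[
\tfrac12C-2C_n-8\mu I\preceq(1-u)C-2C_n-utI\preceq C_t^{1/2}FC_t^{1/2}.
\]
With $U=C_{nt}^{-1/2}C_t^{1/2}$, this reads $V+C_nC_{nt}^{-1}\preceq UFU^*$. Take the trace against $V_+$, and use $\tr(VV_+)=\nor{V_+}_{HS}^2$:
\[
\tr(DC_nC_{nt}^{-2})=\tr(V_+C_nC_{nt}^{-1})\le\nor{UFU^*}_{HS}\nor{V_+}_{HS}-\nor{V_+}_{HS}^2\le\tfrac14\nor U^4\nor F_{HS}^2 .
\]
On $\Omega$ we have $\nor U^2\le4$, and the second claim follows.
\end{proof}

\section{Proofs of the upper bounds}\label{app:main}

We start from two deterministic inequalities for a single fit.

\begin{proposition}[Error decomposition]\label{prop:dec}
Let $\det L_S>0$, and let $P$ be a bounded positive operator on $\hh$. Then
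\begin{align}
\nor{\hat f_S-g}_*&\le(1+\mu\tr B_S)^{1/2}\Big(\scal\zeta{B_S\zeta}^{1/2}+\nor{f_\hh-g}_A+\nor{Z^*r_S}_A\Big)+\nor{Z^*r_S}_*,\label{eq:dec1}\\
\nor{\hat f_S-g}_P&\le\tr(PB_S)^{1/2}\,\nor{\hat f_S-g}_A+\nor{Z^*r_S}_P .\label{eq:dec2}
\end{align}
\end{proposition}

\begin{proof}
Both $\hat f_S$ and $g-Z^*r_S$ belong to $Z^*\R^S$. Hence
\[
\hat f_S-g=w-Z^*r_S,\qquad w=Z^*b,\quad b\in\R^S .
\]
By the Cauchy--Schwarz inequality, $\scal uw^2\le\scal u{B_Su}\,b^\top Lb$ for every $u\in\hh$. In other words $w\otimes w\preceq(b^\top Lb)B_S$, and so
\begin{equation}\label{eq:cs}
\nor w_P^2\le\tr(PB_S)\,b^\top Lb .
\end{equation}
Since $L\preceq L_0$, we also have $b^\top Lb\le\nor w_A^2$.

The normal equations state that $A\hat f_S-\frac1n\sum_iy_iK_{x_i}=A(\hat f_S-f_\hh)-\zeta$ is orthogonal to $Z^*\R^S$. Testing against $w$,
\[
\nor w_A^2=\scal w{\zeta+A(f_\hh-g+Z^*r_S)}\le\nor w_A\Big(\scal\zeta{B_S\zeta}^{1/2}+\nor{f_\hh-g}_A+\nor{Z^*r_S}_A\Big).
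\]
By \eqref{eq:cs} with $P=I$, we have $\nor w_*^2\le(1+\mu\tr B_S)\nor w_A^2$. This proves \eqref{eq:dec1}.

Finally, $b^\top Lr_S=0$ gives $b^\top Lb\le(b-r_S)^\top L(b-r_S)\le\nor{\hat f_S-g}_A^2$. Inserting this in \eqref{eq:cs} proves \eqref{eq:dec2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\Omega'\subseteq\Omega$ be the event on which the conclusions of Lemmas~\ref{lm:data} and~\ref{lm:pool} hold. Since $\delta/4=4e^{-\tau}$, its complement has probability at most $11e^{-\tau}$. In the first two steps we condition on a training set, a pool and a matrix $L$ for which $\Omega'$ holds. Denote by $\hat f=\hat f_{\la,m}$ the output.

\medskip\noindent\textbf{Bound for the number of centers.} We have
\[
\tr L(L+t^2I)^{-1}\le\tr L_0(L+t^2I)^{-1}=\tr(AB)\le56d .
\]
By Lemma~\ref{lm:dpp}(i) and Markov's inequality, all $J$ subsets have size at most $112d+3\tau$, outside an event of probability $Je^{-3\tau}\le e^{-\tau}$.

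\medskip\noindent\textbf{Bound in the observable norm.} By \eqref{eq:pool2}, $\tr B\le56d/t$. Then \eqref{eq:moments}, \eqref{eq:pool1} and \eqref{eq:pool2} give
\begin{align*}
\E_S\tr B_S&\lesssim d/t,&\E_S\scal\zeta{B_S\zeta}&\lesssim(\es+\ea)^2,\\
\E_S\nor{Z^*r_S}_A^2&\lesssim\ea^2,&\E_S\nor{Z^*r_S}_\hh^2&\lesssim\ea^2\,d/t .
\end{align*}
With probability at least $3/4$, none of these four quantities exceeds $16$ times its mean. In that case \eqref{eq:dec1} gives, for a numerical constant $c_1\ge1$,
\[
\nor{\hat f_S-g}_*\le\varepsilon:=c_1(1+\mu d/t)^{1/2}(\es+\ea).
\]
Call a fit \emph{good} if it satisfies this inequality. By Hoeffding's inequality, more than half of the $J$ fits are good, outside an event of probability $e^{-J/8}\le e^{-\tau}$. Then the ball of a good fit in Step~3 has radius at most $2\varepsilon$, and hence so does the ball of $\hat f$. The latter contains more than half of the fits, so it contains a good one. Therefore $\nor{\hat f-g}_*\le3\varepsilon$.

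\medskip\noindent\textbf{Bound for the remainder.} In this step we do not condition on $\Omega'$. Let $D$ be as in Proposition~\ref{prop:compare}. Neither $D$ nor $\Omega$ depends on the pool, so Lemma~\ref{lm:B} and $\E G\preceq C_n$ give
\[
\E\big[\mathbf 1_\Omega\tr(DB)\big]\le4\,\E\big[\mathbf 1_\Omega\tr(DC_nC_{nt}^{-2})\big]\le64e^{-4\tau}.
\]
Consider the inequalities
\begin{equation}\label{eq:rem}
\tr(DB_{S_j})\le1,\qquad\nor{Z^*r_{S_j}}_D\le t\nor a,\qquad j=1,\dots,J .
\end{equation}
By \eqref{eq:moments} and Markov's inequality, each of them fails with probability at most $\tr(DB)$ over the draw of $S_j$. (If $a=0$, then $r_{S_j}=0$.) So the probability that $\Omega$ holds and \eqref{eq:rem} fails is at most $128Je^{-4\tau}\le256e^{-3\tau}\le e^{-\tau}$. Note that \eqref{eq:rem} covers all the subsets, and in particular the selected one.

\medskip\noindent\textbf{Conclusion.} All the above events hold together with probability at least $1-14e^{-\tau}\ge1-\delta$. On their intersection, \eqref{eq:dec2}, \eqref{eq:rem} and \eqref{eq:pool1} give $\nor{\hat f-g}_D\le3\varepsilon+4\ea\le7\varepsilon$. By Proposition~\ref{prop:compare},
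\[
\nor{\hat f-g}_C^2\le16\nor{\hat f-g}_*^2+2\nor{\hat f-g}_D^2\lesssim\varepsilon^2 .
\]
Since $\nor{g-f_\hh}_C\le16\ea$, the excess risk is $\lesssim(1+\mu d/t)(\es^2+\ea^2)$. It remains to insert $\mu=\kappa^2\tau/n$ and the bound on $\es$ from Lemma~\ref{lm:data}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $c_0$ gives $t^{1+\gamma}\ge\kappa^2Q/n$, hence $\kappa^2\NN(t)\le nt$. The condition on $n$ is equivalent to $nt\ge48\kappa^2\tau$. So \eqref{eq:cond} holds, and the first bracket in Theorem~\ref{thm:oracle} is at most $1+\tau$. Moreover,
\[
\frac{\NN(t)}n\le Qc_0^{-\gamma}n^{-\frac{2v+1}{2v+\gamma+1}},\qquad
\ea^2\le R^2\nor C^{2(s-v)}t^2\nor{C_t^{-1/2}C^v}^2\le R^2\kappa^{4(s-v)}t^{2v+1}.
\]
Substituting the value of $t$ gives \eqref{eq:rate}.
\end{proof}

\section{Proofs of the lower bounds}

In both constructions $X$ is finite, and $y$ equals $f_\hh(x)$ plus an independent standard Gaussian. Assumptions~\ref{as:1} and~\ref{as:2} then hold with $M=\sigma=1$. If $\sigma_j$ are the eigenvalues of $C$, then $\sigma_j/(\sigma_j+t)\le(\sigma_j/t)^\gamma$. So any $Q\ge\sum_j\sigma_j^\gamma$ is admissible in Assumption~\ref{as:3}.

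\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
\textbf{The problem.} Fix an integer $h$ with $h!/h^h<\delta$, and let $\nu=n^3$. The feature space is the orthogonal sum of $h$ blocks $\R e_b\oplus\R^\nu$, $b=1,\dots,h$, where $\nor{e_b}=1$. In block $b$, let $u_{bj}$ be the $j$-th basis vector of $\R^\nu$ minus the average of the $\nu$ basis vectors. For each pair $(b,j)$, the set $X$ contains two points:
\begin{itemize}
\item a \emph{common} point with feature $e_b+\epsilon u_{bj}$ and mass $(1-\eta)/(h\nu)$;
\item its \emph{rare twin}, with feature $u_{bj}$ and mass $\eta/(h\nu)$.
\end{itemize}
Choose $\eta\in(0,n^{-2}]$ with $h\nu(2\eta)^\gamma\le1$, and let $\epsilon^2=\eta/(2h\nu n^6)$. The kernel is the inner product of the features, and $f_\hh=\sum_be_b$. This function equals $1$ at common points and $0$ at rare points.

Since $\sum_ju_{bj}=0$, each $e_b$ is an eigenvector of $C$ with eigenvalue $(1-\eta)/h\ge1/(2h)$. There are at most $h\nu$ other eigenvalues, each at most $\epsilon^2+\eta\le2\eta$. So the assumptions hold with $\kappa^2=2$, $Q=h+1$ and $R=\sqrt h\,(2h)^s$.

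\medskip\noindent\textbf{The centers.} With probability tending to one, the inputs are common and distinct, each block contains at least $n/(2h)$ of them, and $|y_i-y_{i'}|\ge n^{-3}$ for all $i\ne i'$. Fix such a training set. By symmetry, the exact leverage scores at any level are constant within each block. Thus the ALS probabilities satisfy $p_i\le2hT^2/n$.

We bound the probability that every block contains exactly one distinct center. For $m<h$ it is zero. For $m=h$, the inequality of arithmetic and geometric means bounds it by $h!/h^h$ in the ALS case, and by $(n/h)^h/\binom nh=h!/h^h+o(1)$ in the plain case. For $m>h$ the first $h+1$ draws must contain a repetition. This is impossible in the plain case, and has probability at most $\binom{h+1}22hT^2/n$ in the ALS case. Hence for large $n$ and every $m$, with overall probability at least $1-\delta$, the training set is as above and some block has no center or at least two distinct centers.

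\medskip\noindent\textbf{The risk.} If a block has no center, then $\hat f=\hat f_{0,m}$ vanishes on it, and the excess risk is at least $1/(2h)$. Suppose instead that $x_i\ne x_{i'}$ are centers in the same block. The function $K_{x_i}-K_{x_{i'}}$ equals $\epsilon^2$ at $x_i$, equals $-\epsilon^2$ at $x_{i'}$, and vanishes at the other inputs. The normal equation in this direction gives $\hat f(x_i)-\hat f(x_{i'})=y_i-y_{i'}$. By linearity in the features, the values of $\hat f$ at the two rare twins differ by $(y_i-y_{i'})/\epsilon$. These two points contribute at least
\[
\frac\eta{h\nu}\cdot\frac1{2\epsilon^2n^6}=1
\]
to the excess risk. The claim holds with $c=1/(2h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
\textbf{The problem.} Write $t=t_n$, so that the target rate is $t^{2s+1}=t^{-\gamma}/n$. Set
\[
N=\lceil32\Lambda t^{-\gamma}\rceil,\qquad c=\tfrac14(64\Lambda)^{-1/\gamma},\qquad\theta=\frac c{2T^2}.
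\]
Fix an integer $h$, independent of $n$, with $\prod_{i=1}^h\frac i{i+\theta}\le\delta/4$. Each point $j$ of $X$ receives a mass $\rho_j$ and a number $\sigma_j$. The kernel is diagonal, with $K(j,j)=\sigma_j/\rho_j$, so the $\sigma_j$ are the eigenvalues of $C$. There are
\begin{itemize}
\item $h$ \emph{signal} points, with $\rho_j=\sigma_j=\Lambda ht$;
\item $N$ \emph{noise} points, with $\rho_j=1/(2N)$ and $\sigma_j=\frac12N^{-1/\gamma}\ge2ct$;
\item one point with the remaining mass and $\sigma_j=1/4$.
\end{itemize}
Let $f_\hh=(\Lambda ht)^s/\sqrt h$ at the signal points, and $f_\hh=0$ elsewhere. For large $n$ we have $K(j,j)\le1$, $\sum_j\sigma_j^\gamma\le3$, $\nor C=1/4$ and $\nor{C^{-s}f_\hh}_\hh=1$.

Let $n_j$ be the number of inputs equal to $j$. For large $n$, every $n\rho_j$ exceeds a fixed positive power of $n$, and $X$ has at most $n$ points. By the binomial Chernoff bounds, with probability tending to one, $n\rho_j/2\le n_j\le2n\rho_j$ for all $j$. On this event $\hat\sigma_j:=n_jK(j,j)/n\ge ct$ at every noise point.

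\medskip\noindent\textbf{The centers.} The centers are the first $m$ terms of an i.i.d.\ sequence in $X$, in which every noise point is at least $\theta$ times as likely as every signal point. In the plain case this holds unconditionally, with law $\rho_X$, because $\gamma<1$ gives $Nt\to0$. In the ALS case it holds given the scores and inputs in the event above. Indeed, at level $t'\le t$ the exact scores of the inputs equal to $j$ add up to $\hat\sigma_j/(\hat\sigma_j+t')$. This sum is at most $1$, and it is at least $c/2$ at a noise point.

Fix a noise point $j$. If $i$ signal points have not yet appeared in the sequence, the probability that one of them comes before the next occurrence of $j$ is at most $i/(i+\theta)$. So all signal points precede $j$ with probability at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$, at least half of the noise points appear before the last signal point does. In that case either some signal point is not a center, or at least $N/2$ noise points are centers.

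\medskip\noindent\textbf{The risk.} Let $\bar y_j$ be the mean of the labels at $j$. The estimator equals $\hat\sigma_j\bar y_j/(\hat\sigma_j+\la)$ if $j$ is a center, and zero otherwise. A signal point that is not a center contributes $(\Lambda ht)^{2s+1}/h\ge\Lambda t^{2s+1}$ to the excess risk. For $\la\le ct$, a noise point that is a center contributes at least
\[
\rho_j\bar y_j^2/4\ge n_j\bar y_j^2/(8n).
\]
Given the inputs and the centers, the variables $n_j\bar y_j^2$ at the noise points are independent $\chi^2_1$. By Chebyshev's inequality, a sum of at least $N/2$ of them exceeds $N/4$ with probability at least $1-16/N$. The excess risk is then at least $N/(32n)\ge\Lambda t^{2s+1}$. The total failure probability is at most $\delta/2+o(1)$, uniformly in $m$ and $\la$.
\end{proof}

\section{Tail bounds}

For reference, we state the three standard inequalities quoted in the proofs of the upper bounds.

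\begin{proposition}[Sums of bounded variables]\label{prop:chernoff}
If $X_1,\dots,X_N$ are independent with values in $[0,b]$, then $\sum_jX_j\le2\sum_j\E X_j+b\tau$ with probability at least $1-e^{-\tau}$.
\end{proposition}

\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{X_j/b}\le e^{2\E X_j/b}$. Multiply these bounds and apply Markov's inequality.
\end{proof}

\begin{proposition}[Sums of random vectors, {\cite[Thm.~3.3.4]{Yur95}}]\label{prop:bernstein}
Let $w_1,\dots,w_n$ be i.i.d.\ centered vectors in a separable Hilbert space, with $\E\nor{w_1}^p\le\frac12p!\,\varsigma^2H^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-2e^{-\tau}$,
\[
\Big\lVert\frac1n\sum_iw_i\Big\rVert\le\frac{2H\tau}n+\sqrt{\frac{2\varsigma^2\tau}n}.
\]
\end{proposition}

\begin{proposition}[Sums of random matrices, {\cite[Lemma~3.4]{Tro12}}]\label{prop:lieb}
For independent bounded random symmetric matrices $X_0,\dots,X_N$, possibly deterministic,
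\[
\E\tr\exp\Big(\sum_jX_j\Big)\le\tr\exp\Big(\sum_j\log\E e^{X_j}\Big).
\]
\end{proposition}

\end{document}
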